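\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Csc{\mathcal{C}}
\def\Dsc{\mathcal{D}}
\def\Esc{\mathcal{E}}
\def\Fsc{\mathcal{F}}
\def\Ksc{\mathcal{K}}
\def\Nsc{\mathcal{N}}
\def\Rsc{\mathcal{R}}
\def\Vsc{\mathcal{V}}
\def\Wsc{\mathcal{W}}
\def\mhat{\widehat{m}}
\def\etahat{\widehat{\eta}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\providecommand{\keywords}[1]{{\small\textit{Keywords:} #1}}

\begin{document}

\title{The Price of a Learned Baseline in Kernel Comparison of Regression Functions}
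\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two regression functions can be compared by a kernel statistic that uses all pairs of residuals. When the residuals come from a machine learning fit, this statistic is badly biased, and a recent remedy discards almost all of the pairs. We ask how much power must be lost. Suppose that, given the true baseline regression function, the all-pairs statistic detects every difference of norm at least $\rho$ in a convex symmetric class. Replace the baseline by a fit with $L^{2}$ error $\epsilon$. When one of the two covariate distributions is known, we determine the worst-case minimax detection radius, up to constants, from the eigenvalues of the kernel. For bounded nondegenerate kernels it is $\rho+\epsilon$, so the learner costs only its own error. For the least favorable kernel it is $\rho+\epsilon+n^{1/8}\rho^{3/4}\epsilon^{1/2}$, so $n^{-1/4}$ is exactly the learning rate that preserves uniform consistency. If either convexity or symmetry is dropped, the full loss caused by discarding pairs becomes unavoidable. We also show that optimal tests can be as hard to compute as detecting noisy parities.
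\end{abstract}
\keywords{Comparison of regression functions; Covariate shift; Kernel U-statistic; Minimax separation; Tolerant testing.}

\section{Introduction}
Let $\Dsc^{(1)}$ and $\Dsc^{(2)}$ be independent random samples, of sizes $n\ge2$ and $n_{2}$, from the distributions of $(Y^{(1)},X^{(1)})$ and $(Y^{(2)},X^{(2)})$ on $\R\times\R^{p}$. The two covariate distributions are mutually absolutely continuous. Write $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$ and $\delta=m^{(1)}-m^{(2)}$. Given a class $\Fsc$ of possible differences, we consider
\begin{equation}\label{eq:hyp}
H_{0}:\delta=0\quad\text{versus}\quad H_{a}:\delta\in\Fsc,\ \|\delta\|\ge R,
\end{equation}
where $\|\cdot\|$ is the norm of $L^{2}(P)$ and $P$ is the distribution of $X^{(1)}$. The typical case is a prediction model trained in one population, the baseline, whose validity in another population is in question. Classical treatments of the problem include \citet{hall1990} and \citet{neumeyer2003}.

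\citet{yan2025} fit each regression function by machine learning and evaluate the fit on the other sample. They insert the resulting cross-residuals into a version of the kernel measure of \citet{lai2021}. Their Remark 1 describes a dilemma. The U-statistic over all pairs of observations has standard deviation of order $n^{-1}$, but needs a fit with error $o(n^{-1/2})$. A statistic over $n/2$ disjoint pairs needs only error $o(n^{-1/4})$, but has standard deviation of order $n^{-1/2}$. They choose the latter. As the signal is quadratic in $\delta$, this choice multiplies the size of a detectable difference by $n^{1/4}$. We ask which part of this loss is forced by the learner. That is, \emph{if the all-pairs statistic would detect a class of differences when the baseline is known, what can any test detect when the baseline is learned?}

Existing answers use additional structure. \citet{sun2026} retain all pairs by also learning the population-membership propensity, under conditions on the product of two learning errors. Spectrally regularized kernel tests are minimax optimal over smoothness classes defined by the kernel \citep{hagrass2024}, and \citet{sang2026} study such tests for regression with a root-$n$ consistent parametric fit. Testing with an inexact null distribution is known as tolerant testing. Its rates are available for particular norms and smoothness classes \citep{ingster2001,canonne2022,kania2025}, and \citet{jia2025} treat the related likelihood-free problem over orthosymmetric convex sets. We assume no learner for the propensity, no orthosymmetry, and no relation between $\Fsc$ and the kernel except that the all-pairs statistic works. As in the structure-agnostic framework of \citet{balakrishnan2023}, all that is known about the fit is a bound $\epsilon$ on its error.

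Let $\lambda_{1}\ge\lambda_{2}\ge\cdots$ be the eigenvalues of the kernel, let $\kappa^{2}=\sum_{j}\lambda_{j}^{2}$, and let $\rho$ be the detection radius of the all-pairs statistic with known baseline. For known $P$, the answer is given by
\begin{equation}\label{eq:gamma}
\Gamma=\min_{d=0,1,\ldots}\Gamma_{d},\qquad
\Gamma_{d}^{2}=\rho^{2}+\epsilon^{2}+\rho\sqrt{\frac{d}{n}}+\frac{n\rho^{2}\epsilon^{2}\lambda_{d+1}}{\kappa}.
\end{equation}
Our results hold in finite samples, with constants free of $p$:
\begin{itemize}
\item For every kernel and every convex symmetric class, there is a test with detection radius of order $\Gamma$. For every kernel whose eigenfunctions have bounded fourth moments, this order cannot be improved for all such classes.
\item For the kernels allowed by \citet{yan2025}, $\Gamma\asymp\rho+\epsilon$. The factor $n^{1/4}$ can be removed entirely, and no particular learning rate is needed.
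\item For the least favorable kernel, $\Gamma\asymp\rho+\epsilon+n^{1/8}\rho^{3/4}\epsilon^{1/2}$. Hence $\rho\rightarrow0$ always implies a vanishing detection radius if and only if $\epsilon=O(n^{-1/4})$.
\item Without convexity, or without symmetry, the answer is $\Gamma_{0}$. For the kernels of \citet{yan2025} and $\epsilon=n^{-1/4}$, this is of order $n^{1/4}\rho$, which is exactly the loss from pairing.
\end{itemize}

\textit{Notation.} The inner product of $L^{2}(P)$ is $\langle\cdot,\cdot\rangle$, and $|u|_{1}$ and $|u|_{2}$ are the usual norms of a vector $u$. The orthogonal projection onto a subspace $\Esc$ is $\Pi_{\Esc}$. A class $\Fsc$ is symmetric if $\Fsc=-\Fsc$, and star-shaped if $t\Fsc\subset\Fsc$ for all $t\in[0,1]$. We write $a\asymp b$ if $a/b$ is bounded above and away from zero, and we set $\sign(0)=1$. The observations in $\Dsc^{(1)}$ are denoted by $(Y_{i},X_{i})$. The error level $\alpha\in(0,1/4]$ is fixed throughout.

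\section{Preliminaries}
This section specifies the model and the benchmark, and records a technical device.

\begin{assumption}\label{assu1}
For $l=1,2$, $\E(|Y^{(l)}|^{2}\mid X^{(l)})\le1$ almost surely. The distribution $P$ is known.
\end{assumption}
\begin{assumption}\label{assu2}
A function $\mhat$ is given, with $|\mhat|\le1$ and $\|\mhat-m^{(2)}\|\le\epsilon$.
\end{assumption}

The distribution of $X^{(2)}$ and the conditional distributions of the errors are unknown. We treat $\mhat$ as fixed. Our test uses $\Dsc^{(2)}$ only through $\mhat$, so the upper bounds apply conditionally when $\mhat$ is trained on $\Dsc^{(2)}$. We do not assume that $m^{(1)}$ can be learned under $H_{a}$. If it could be learned with error $\epsilon$, comparing the two fits would detect every difference of norm above $4\epsilon$, and no kernel would be needed.

The cross-residuals $\etahat_{i}=Y_{i}-\mhat(X_{i})$ satisfy
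\begin{equation}\label{eq:res}
\E(\etahat_{i}\mid X_{i})=g(X_{i}),\qquad \E(\etahat_{i}^{2}\mid X_{i})\le4,\qquad g=\delta+e,\qquad \|e\|\le\epsilon,
\end{equation}
where $e=m^{(2)}-\mhat$. We say that a possibly randomized test \emph{succeeds at radius $R$} if both of its error probabilities for (\ref{eq:hyp}) are at most $\alpha$, over all distributions satisfying Assumptions \ref{assu1} and \ref{assu2}. The minimax radius $\Rsc(\Fsc)$ is the infimum of those $R$ for which such a test exists for every $\mhat$. Since $\|\delta\|\le2$, we always have $\Rsc(\Fsc)\le2$.

Let $k$ be a measurable positive semidefinite kernel with $\E\{k(X,X)\}<\infty$ and $\kappa^{2}=\E\{k^{2}(X,X')\}>0$, where $X$ and $X'$ are independent draws from $P$. Write $k(x,x')=\sum_{j}\lambda_{j}\phi_{j}(x)\phi_{j}(x')$ for its spectral expansion in $L^{2}(P\otimes P)$, with $\lambda_{j}=0$ beyond the rank. Put
\[
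\Delta(f)=\E\{f(X)f(X')k(X,X')\}=\sum_{j}\lambda_{j}\langle f,\phi_{j}\rangle^{2},\qquad \tau=\kappa/n.
\]
If $\mhat=m^{(2)}$, the all-pairs statistic $\{n(n-1)\}^{-1}\sum_{i\ne j}\etahat_{i}\etahat_{j}k(X_{i},X_{j})$ has mean $\Delta(\delta)$. For errors of unit variance, its null standard deviation is of order $\tau$. The next assumption therefore says that this oracle statistic detects $\Fsc$ at a radius of order $\rho>0$.

\begin{assumption}\label{assu3}
(a) Every $f\in\Fsc$ with $\|f\|\ge\rho$ satisfies $\Delta(f)\ge\tau$. (b) The class $\Fsc\subset L^{2}(P)$ is convex and symmetric.
\end{assumption}

For a star-shaped class, rescaling $f$ to norm $\rho$ in part (a) gives
\begin{equation}\label{eq:hom}
\|f\|^{2}\le\rho^{2}\max\{1,\Delta(f)/\tau\}\qquad(f\in\Fsc).
\end{equation}

We shall need products of more than two cross-residuals. Let $\nu=\alpha n/3$ and $\sigma^{2}=4/\nu$, and let $M$ be an independent Poisson variable with mean $\nu$. For the analysis, extend $\Dsc^{(1)}$ to an infinite sequence. The following lemma rests on the classical correspondence between Gaussian and Poisson chaos expansions \citep[see][]{last2017}. We use it only as a tool and include a proof for completeness.

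\begin{lemma}\label{lem:prod}
Let $\Esc\subset L^{2}(P)$ be a finite-dimensional subspace, let $Z\sim\Nsc(0,\sigma^{2}I)$ in $\Esc$, and let $F:\Esc\rightarrow\R$ be $\ell$-Lipschitz with $\ell>0$. There are finitely many $c_{a}\in\R$ and $w_{a}\in\Esc$ such that
\begin{equation}\label{eq:T2}
T_{2}=\sum_{a}c_{a}\prod_{i=1}^{M}\left\{1+\nu^{-1}\etahat_{i}w_{a}(X_{i})\right\}
\end{equation}
satisfies $\E[\{T_{2}-\E F(\Pi_{\Esc}g+Z)\}^{2}]\le2\sigma^{2}\ell^{2}$ under every distribution obeying (\ref{eq:res}).
\end{lemma}

\section{Test statistic and detection radius}\label{sec:test}
Fix an integer $d\ge0$, at most the rank of $k$. Let $\Pi_{d}$ be the projection onto the span of $\phi_{1},\ldots,\phi_{d}$, and define
\[
k_{d}(x,x')=k(x,x')-\sum_{j\le d}\lambda_{j}\phi_{j}(x)\phi_{j}(x'),\qquad \Delta_{d}(f)=\sum_{j>d}\lambda_{j}\langle f,\phi_{j}\rangle^{2}.
\]
Let $B\ge64$ be a sufficiently large constant depending only on $\alpha$, and set
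\begin{equation}\label{eq:JR}
J=\lceil B\Gamma_{d}^{2}/\rho^{2}\rceil,\qquad R=B\rho\sqrt{J}.
\end{equation}
Then $J\ge B$ and $B^{3}\Gamma_{d}^{2}\le R^{2}\le2B^{3}\Gamma_{d}^{2}$.

Deleting the leading eigenvalues reduces the bias caused by the learner to $\Delta_{d}(e)\le\lambda_{d+1}\epsilon^{2}\le J\tau/B$. However, the deleted directions may carry all of the signal that the oracle statistic was using. The differences that the truncated kernel can miss are multiples of the members of
\[
\Theta=\{f\in\Fsc:\|f\|=R,\ \Delta_{d}(f)\le J\tau\}.
\]
Our main step shows that convexity and symmetry make these differences detectable by other means.

\begin{theorem}\label{thm:key}
Under Assumption \ref{assu3}, if $n\rho^{2}\ge1$, there are a finite-dimensional subspace $\Esc\subset L^{2}(P)$ and a $4JB\rho$-Lipschitz function $F$ on $\Esc$ with the following property. For all $f\in\Theta$, $b\ge1$ and $\|e\|\le\epsilon$, the function $\Psi(g)=\E F(\Pi_{\Esc}g+Z)$ satisfies
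\[
\Psi(e)\le2^{-13}R^{2},\qquad \Psi(bf+e)\ge3\cdot2^{-13}R^{2}.
\]
\end{theorem}

The test proceeds as follows:
\begin{enumerate}[(i)]
\item Choose $d$ to minimize $\Gamma_{d}$, and define $J$ and $R$ by (\ref{eq:JR}).
\item Compute the truncated all-pairs statistic
\[
T_{1}=\frac{1}{n(n-1)}\sum_{1\le i\ne j\le n}\etahat_{i}\etahat_{j}k_{d}(X_{i},X_{j}).
\]
\item Draw $M$. If $M\le n$, compute the statistic $T_{2}$ in (\ref{eq:T2}) for the function $F$ of Theorem \ref{thm:key}.
\item Reject $H_{0}$ if $T_{1}>J\tau/6$, or if $M\le n$ and $T_{2}>2^{-12}R^{2}$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{assu1}--\ref{assu3}, we have $\Rsc(\Fsc)\le C\Gamma$, where $C$ depends only on $\alpha$. When $n\rho^{2}\ge1$, the test above succeeds at the radius $R$ in (\ref{eq:JR}).
\end{theorem}

\begin{remark}
The construction of $F$ has two ingredients. First, a member of $\Fsc$ with small $\Delta_{d}$ is determined to accuracy $O(\rho)$ by its first $d$ coefficients. This yields a net of cardinality $e^{O(d)}$, in the spirit of the inequality of \citet{carl1981} between widths and entropy. A direct scan over such a net would give $d/n$ in place of $\rho\sqrt{d/n}$ in (\ref{eq:gamma}), which is not sharp. Second, we add to the observed signal up to $J-1$ artificial signals drawn from $\Theta$ with random signs. As in Maurey's empirical method \citep{pisier1981}, the average of $J$ such signals has norm of order $\rho$, the scale of the net. A least squares criterion over the net increases by order $JR^{2}$ when all $J$ signals are added. Some single addition must therefore increase it by order $R^{2}$. The error of the learner increases it by at most $\epsilon^{2}/2$.
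\end{remark}

\section{Lower bounds}\label{sec:lower}
We next show that the bound $\Gamma$ is attained, kernel by kernel, under a condition that prevents the eigenfunctions from concentrating on small sets.

\begin{assumption}\label{assu4}
The distribution $P$ has no atoms. There is $L\ge1$ such that $n\rho^{2}\lambda_{1}\ge L\kappa$ and, for every $d\ge1$ with $\lambda_{d}>0$,
\begin{equation}\label{eq:deloc}
\E\{v_{d}^{2}(X)\}\le L,\qquad\text{where }v_{d}=d^{-1}\textstyle\sum_{j\le d}\phi_{j}^{2}.
\end{equation}
\end{assumption}

Condition (\ref{eq:deloc}) holds if $\sup_{j}\E\{\phi_{j}^{4}(X)\}\le L$. Up to the factor $L$, the condition on $\rho$ excludes only a trivial case. If $n\rho^{2}\lambda_{1}<\kappa$, a class satisfying Assumption \ref{assu3} has no member of norm $\rho$ or more.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{assu4}, there is a class $\Fsc$ satisfying Assumption \ref{assu3} with $\Rsc(\Fsc)\ge c\min(\Gamma,1)$ for every $n_{2}$, where $c>0$ depends only on $L$. Consequently,
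\[
\sup\{\Rsc(\Fsc):\Fsc\text{ satisfies Assumption \ref{assu3}}\}\asymp\min(\Gamma,1).
\]
\end{theorem}

\begin{remark}
The proof uses binary responses and covariate density ratios in $[1/2,3/2]$, so the difficulty comes neither from heavy tails nor from poor overlap. Each least favorable difference has a large part that the kernel does not see and a part of norm at most $\epsilon/3$ that it does see. The error of the learner cancels the second part, and the covariate shift conceals this error from $\Dsc^{(2)}$. To keep the whole convex hull visible to the oracle, we use a random construction of the type that gives the widths of $\ell_{1}$ balls \citep{kashin1977,garnaev1984,baraniuk2008}.
\end{remark}

Both convexity and symmetry are needed in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:star}
Every star-shaped class satisfying Assumption \ref{assu3}(a) has $\Rsc(\Fsc)\le C\Gamma_{0}$. Under Assumption \ref{assu4}, these classes include a convex one and a symmetric one for which $\Rsc(\Fsc)\ge c\min(\Gamma_{0},1)$. Here $C$ depends only on $\alpha$, and $c$ only on $L$.
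\end{theorem}

The convex example resembles the circular cones of \citet{wei2019}, which are detected through a single coordinate. Theorem \ref{thm:star} uses (\ref{eq:deloc}) only for $d=1$. So does the part of Theorem \ref{thm:lower} that gives the lower bound of order $\min(\rho+\epsilon,1)$.

Our construction of $T_{2}$ is not computationally efficient. The next result indicates that this cannot be repaired in general. It concerns a kernel with a constant and a linear term, the two terms that govern the Gaussian kernel in high dimensions \citep[Theorem 5]{yan2025}.

\begin{theorem}\label{thm:parity}
Let $P$ be uniform on $[-1,1]^{p}$ and $k(x,x')=1+x^{\top}x'/p$. Let $\rho,\epsilon\in(0,1/2]$, and let $h\ge3$ be an integer with $Ch/\rho^{2}\le p\le n\rho^{2}\epsilon^{2}/C$, where $C$ is a large absolute constant. There is a class satisfying Assumption \ref{assu3} with the following property. Given any test that succeeds at radius $1/3$ for $\mhat=0$, one call to that test distinguishes the following two cases, with both error probabilities at most $\alpha$, from $n$ labeled uniform points of $\{-1,1\}^{h}$:
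\begin{enumerate}[(i)]
\item the labels are independent random signs;
\item the labels are the product of an unknown set of at least two coordinates, each label being flipped independently with probability $1/4$.
\end{enumerate}
\end{theorem}

Take $\rho$ to be a small constant and $\epsilon=n^{-a}$ with $0<a<1/2$. Then $h$ can be of order $n^{1-2a}$. For large $n$, a successful test exists by Example \ref{exam1} below. If $n_{2}$ is polynomial in $n$, a polynomial-size implementation of any such test would detect noisy parities efficiently. This is widely conjectured to be impossible; see \citet{blum2003} for a subexponential algorithm.

\section{Examples}
\begin{example}[Bounded nondegenerate kernels]\label{exam1}
Let $D=\E\{k(X,X)\}/\kappa$. Then $\lambda_{d+1}/\kappa\le D/(d+1)$. Taking $d=\lfloor n(D\rho\epsilon^{2})^{2/3}\rfloor$ in (\ref{eq:gamma}) gives
\[
\Gamma^{2}\le\rho^{2}+\epsilon^{2}+2D^{1/3}\rho^{4/3}\epsilon^{2/3}\le(1+2D^{1/3})(\rho^{2}+\epsilon^{2}).
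\]
\citet{yan2025} assume that $|k|\le K$, that the errors $\xi$ have $\E(\xi^{4})\le C_{1}$, and that $\E\{\xi^{2}\xi'^{2}k^{2}(X,X')\}\ge c_{1}$. By the Cauchy--Schwarz inequality, $c_{1}\le C_{1}K\kappa$, so $D\le C_{1}K^{2}/c_{1}$. Hence $\Gamma\asymp\rho+\epsilon$ in every dimension.

These assumptions also give $\lambda_{1}\ge\kappa^{2}/K$ and $|\phi_{1}|\le K/\lambda_{1}$. Thus (\ref{eq:deloc}) holds for $d=1$, and $\Gamma_{0}\asymp\rho+\sqrt{n}\rho\epsilon$ when $n\rho^{2}\ge1$. For instance, let $\epsilon=n^{-1/4}$ and $\rho=n^{-1/5}$, and let $P$ have no atoms. Every convex symmetric class is then detectable at the oracle rate $n^{-1/5}$. Some merely convex classes are not detectable at any vanishing radius.
\end{example}

\begin{example}[The least favorable kernel]\label{exam2}
Every kernel has $\lambda_{d+1}/\kappa\le(d+1)^{-1/2}$. Let $x=n^{3/2}\rho\epsilon^{2}$. Taking $d=\lfloor x\rfloor$ gives
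\[
\Gamma^{2}\le\rho^{2}+\epsilon^{2}+2n^{1/4}\rho^{3/2}\epsilon.
\]
To see that the last term is needed, suppose that $n^{1/4}\rho^{3/2}\epsilon\ge3(\rho^{2}+\epsilon^{2})$, which implies $x\ge1$. Let $p=\lceil x\rceil$, let $P$ be uniform on $[-1,1]^{p}$, and let $k$ be the linear kernel. Then $\lambda_{j}/\kappa=p^{-1/2}$ for $j\le p$, and Assumption \ref{assu4} holds with $L=9/5$, because $n\rho^{2}p^{-1/2}\ge3/\sqrt{2}$. Moreover,
\[
\Gamma^{2}\ge\min\left(\rho\sqrt{p/n},\ n\rho^{2}\epsilon^{2}/\sqrt{p}\right)\ge n^{1/4}\rho^{3/2}\epsilon/\sqrt{2}.
\]

Now let $n\rightarrow\infty$ and $\epsilon\rightarrow0$. If $\epsilon=O(n^{-1/4})$, then $\rho\rightarrow0$ implies $\Rsc(\Fsc)\rightarrow0$ for all kernels and all classes satisfying Assumption \ref{assu3}. If $n^{1/4}\epsilon\rightarrow\infty$ along a subsequence, take $\rho=(n^{1/4}\epsilon)^{-2/3}$ along it. The oracle radius then tends to zero, while Theorem \ref{thm:lower} provides classes with $\Rsc(\Fsc)$ bounded away from zero. The rate $n^{-1/4}$, which \citet{yan2025} use as a sufficient condition for one statistic, is thus a threshold for all tests.
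\end{example}

\section{Discussion}
Our results describe what is statistically possible, and they do not supply a practical replacement for the paired test. The test of Section \ref{sec:test} depends on $P$, $\Fsc$, $\rho$ and $\epsilon$, and its constants are large. Three questions remain. First, it would be useful to know how many unlabeled covariates can substitute for knowledge of $P$. Second, Theorem \ref{thm:parity} leaves room for efficient tests over structured classes. Third, our benchmark is a kernel statistic. If $\rho$ is instead the radius of the best possible test with known baseline, the lower bound of Example \ref{exam2} still applies. We do not know whether the upper bound does.

\begin{appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Technical details}
We use three standard facts \citep{boucheron2013}. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^{2}$. It exceeds its mean by $u>0$ with probability at most $\exp\{-u^{2}/(2\ell^{2})\}$. The maximum of $N$ centered Gaussian variables with standard deviations at most $\ell$ has expectation at most $\ell\sqrt{2\log N}$.

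\begin{proof}[Proof of Lemma \ref{lem:prod}]
For $w\in\Esc$, let
\[
V_{w}=\prod_{i=1}^{M}\{1+\nu^{-1}\etahat_{i}w(X_{i})\},\qquad F_{w}(y)=\exp(\langle w,y\rangle-\sigma^{2}\|w\|^{2}/2),
\]
and write $U=\Pi_{\Esc}g+Z$. The Poisson and Gaussian generating functions give $\E V_{w}=\E F_{w}(U)=e^{\langle w,g\rangle}$ and
\[
\E(V_{w}V_{w'})=e^{\langle w+w',g\rangle+q_{1}(w,w')},\qquad
\E\{F_{w}(U)F_{w'}(U)\}=e^{\langle w+w',g\rangle+q_{1}(w,w')+q_{2}(w,w')},
\]
where $q_{1}(w,w')=\nu^{-1}\E\{\etahat_{1}^{2}w(X_{1})w'(X_{1})\}$ and $q_{2}(w,w')=\sigma^{2}\langle w,w'\rangle-q_{1}(w,w')$. Both forms are positive semidefinite by (\ref{eq:res}). By the Schur product theorem, so is the kernel $e^{q_{1}}(e^{q_{2}}-1)$. Therefore, for any finite sum $\widetilde{F}=\sum_{a}c_{a}F_{w_{a}}$, the statistic $T_{2}=\sum_{a}c_{a}V_{w_{a}}$ has the same mean as $\widetilde{F}(U)$ and no larger second moment.

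The functions $F_{w}$ span a dense subspace of $L^{2}\{\Nsc(0,2\sigma^{2}I)\}$. Since $\|g\|\le2$, the density of $U$ with respect to this Gaussian measure is bounded uniformly in $g$. We can thus choose $\widetilde{F}$, independently of $g$, with $\E\{(\widetilde{F}-F)^{2}(U)\}\le(\sqrt{2}-1)^{2}\sigma^{2}\ell^{2}$. As $\var\{F(U)\}\le\sigma^{2}\ell^{2}$, the triangle inequality gives
\[
\E[\{T_{2}-\E F(U)\}^{2}]\le\E[\{\widetilde{F}(U)-\E F(U)\}^{2}]\le2\sigma^{2}\ell^{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
If $\Theta$ is empty, take $F=0$. Assume from now on that it is not.

\textit{Step 1: a net.} Consider the convex symmetric set
\[
\Csc=\left\{f\in\Fsc:\frac{\|f\|^{2}}{B^{2}\rho^{2}}+\frac{\Delta_{d}(f)}{\tau}\le16\right\}.
\]
Its members have norm at most $4B\rho$. Those with $\Pi_{d}f=0$ have $\Delta(f)\le16\tau$, and hence norm at most $4\rho$ by (\ref{eq:hom}).

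Suppose that the members of a subset of $\Csc$ satisfy $\Pi_{d}(w-w')\notin B^{-1}\Pi_{d}\Csc$ whenever $w\ne w'$. Then the sets $\Pi_{d}w+(2B)^{-1}\Pi_{d}\Csc$ are disjoint and lie in $\{1+(2B)^{-1}\}\Pi_{d}\Csc$. Comparing volumes in the span of $\Pi_{d}\Csc$ shows that the subset has at most $(1+2B)^{d}$ members. Let $\Wsc_{0}$ be a maximal such subset. For every $f\in\Csc$ there are $w\in\Wsc_{0}$ and $f'\in\Csc$ with $\Pi_{d}(f-w-f'/B)=0$. Since $(f-w-f'/B)/3\in\Csc$, we obtain
\begin{equation}\label{eq:net}
\|f-w\|\le12\rho+\|f'\|/B\le16\rho.
\end{equation}

Let $\Wsc=\Wsc_{0}\cup(-\Wsc_{0})$, let $\Esc$ be its span, and let $\Ksc$ be the convex hull of $J\Wsc$. Define
\[
H(y)=\max_{w\in\Ksc}\left(\langle w,y\rangle-\|w\|^{2}/2\right)\qquad(y\in L^{2}(P)).
\]
The function $H$ is convex, even and nonnegative, and depends on $y$ only through $\Pi_{\Esc}y$. Its gradient is the metric projection onto $\Ksc$. Thus $H$ is $\ell$-Lipschitz with $\ell=4JB\rho$, and $\nabla H$ is $1$-Lipschitz.

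We have $\log|\Wsc|\le(d+1)\log(1+2B)$. Since $n\rho^{2}\ge1$, we also have $\rho\sqrt{(d+1)/n}\le\rho\sqrt{d/n}+\rho^{2}\le\Gamma_{d}^{2}\le R^{2}/B^{3}$. Recalling that $\sigma^{2}=12/(\alpha n)$, we find for large $B$ that
\begin{equation}\label{eq:noise}
\E H(Z)\le\ell\sigma\sqrt{2\log|\Wsc|}\le\frac{4\sqrt{24\log(1+2B)/\alpha}}{B^{2}}JR^{2}\le2^{-9}JR^{2}.
\end{equation}

\textit{Step 2: sums of $J$ signals.} Let $\pi$ be any finitely supported distribution on $\Theta$. Let $f_{1},\ldots,f_{J}\sim\pi$ and random signs $s_{1},\ldots,s_{J}$ be independent. Put $S_{j}=\sum_{i\le j}s_{i}f_{i}$ and $\bar{f}=S_{J}/J$. Then $\bar{f}\in\Fsc$ and
\[
\E\|\bar{f}\|^{2}=B^{2}\rho^{2},\qquad \E\Delta_{d}(\bar{f})\le\tau,\qquad
\E\|\bar{f}\|^{4}=J^{-4}\Big(J^{2}R^{4}+4\sum_{i<j}\E\langle f_{i},f_{j}\rangle^{2}\Big)\le3B^{4}\rho^{4}.
\]
By the Paley--Zygmund inequality, $\|\bar{f}\|\ge B\rho/2$ with probability at least $3/16$. By Markov's inequality, $\bar{f}\notin\Csc$ with probability at most $2/16$. With probability at least $1/16$, therefore, (\ref{eq:net}) provides $w\in\Wsc$ such that
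\[
H(S_{J})\ge\frac{J^{2}}{2}\left(\|\bar{f}\|^{2}-\|\bar{f}-w\|^{2}\right)\ge\frac{J^{2}\rho^{2}}{2}\left(\frac{B^{2}}{4}-256\right)\ge\frac{JR^{2}}{16}.
\]
Take $Z$ independent of the $f_{i}$ and $s_{i}$. Jensen's inequality and (\ref{eq:noise}) now give
\begin{equation}\label{eq:gain}
\E H(S_{J}+Z)-\E H(Z)\ge\E H(S_{J})-\E H(Z)\ge2^{-9}JR^{2}.
\end{equation}

\textit{Step 3: from $J$ signals to one.} For $v\in L^{2}(P)$, let
\[
\Psi_{v}(g)=\tfrac12\E\{H(v+Z+g)+H(v+Z-g)-2H(v+Z)\}.
\]
Averaging over $s_{j}$ shows that $\E\Psi_{S_{j-1}}(f_{j})=\E H(S_{j}+Z)-\E H(S_{j-1}+Z)$. The sum of these terms over $j=1,\ldots,J$ is the left side of (\ref{eq:gain}). Since $f_{j}$ is independent of $S_{j-1}$, some possible value $v$ of some $S_{j-1}$ satisfies
\begin{equation}\label{eq:game}
\int\Psi_{v}(f)\,d\pi(f)\ge2^{-9}R^{2}.
\end{equation}

The set $\Pi_{\Esc}\Theta$ is bounded in a finite-dimensional space. Choose a finite $\Theta_{0}\subset\Theta$ whose projection is a $(2^{-10}R^{2}/\ell)$-net of it. Let $\Vsc$ be the finite set of signed sums of fewer than $J$ members of $\Theta_{0}$, allowing repetitions and the empty sum. For every distribution $\pi$ on $\Theta_{0}$, inequality (\ref{eq:game}) holds for some $v\in\Vsc$. By von Neumann's minimax theorem, there is a distribution $\mu$ on $\Vsc$ such that $\Psi=\int\Psi_{v}\,d\mu(v)$ is at least $2^{-9}R^{2}$ on $\Theta_{0}$. As $\Psi(g)$ is an $\ell$-Lipschitz function of $\Pi_{\Esc}g$, we have $\Psi\ge2^{-10}R^{2}$ on $\Theta$. Define
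\[
F(y)=\int\left[\tfrac12\{H(y+v)+H(y-v)\}-\E H(v+Z)\right]d\mu(v).
\]
This function is $\ell$-Lipschitz. Because $H$ is even and $Z$ is symmetric, $\E F(\Pi_{\Esc}g+Z)=\Psi(g)$.

\textit{Step 4: the error of the learner.} The function $\Psi$ is convex and even, vanishes at zero, and has a $1$-Lipschitz gradient. Hence $0\le\Psi(g)\le\|g\|^{2}/2$ for all $g$, and $\Psi(bf)\ge\Psi(f)$ for $b\ge1$. Also $\|\nabla\Psi(g)\|^{2}\le2\Psi(g)$, since $0\le\Psi\{g-\nabla\Psi(g)\}\le\Psi(g)-\|\nabla\Psi(g)\|^{2}/2$. For $f\in\Theta$ and $g=bf+e$, it follows that
\[
2^{-10}R^{2}\le\Psi(g-e)\le\Psi(g)+\epsilon\sqrt{2\Psi(g)}+\epsilon^{2}/2\le2\Psi(g)+\epsilon^{2}.
\]
Both claims follow, because $\epsilon^{2}\le R^{2}/B^{3}\le2^{-12}R^{2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $n\rho^{2}<1$, every $f$ of norm $\rho$ has $\Delta(f)\le\kappa\rho^{2}<\tau$. Then $\Fsc$ has no member of norm $\rho$ or more, and $\Rsc(\Fsc)\le\rho$. Assume that $n\rho^{2}\ge1$.

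By (\ref{eq:res}) and the variance formula for U-statistics, $\E T_{1}=\Delta_{d}(g)$ and
\begin{equation}\label{eq:var}
\var(T_{1})\le\frac{16}{n}\sum_{j>d}\lambda_{j}^{2}\langle g,\phi_{j}\rangle^{2}+\frac{32\kappa^{2}}{n(n-1)}\le16\tau\Delta_{d}(g)+64\tau^{2}.
\end{equation}
Under $H_{0}$, we have $\Delta_{d}(g)\le J\tau/B$. If $\Delta_{d}(\delta)>J\tau$, then $\Delta_{d}(g)\ge\Delta_{d}(\delta)/2-\Delta_{d}(e)\ge J\tau/3$. In either case, (\ref{eq:var}) and Chebyshev's inequality show that $T_{1}$ falls on the wrong side of $J\tau/6$ with probability at most an absolute constant times $1/J$. This is at most $\alpha/3$ for large $B$.

Lemma \ref{lem:prod} gives
\[
\E[\{T_{2}-\Psi(g)\}^{2}]\le2\sigma^{2}(4JB\rho)^{2}=\frac{384R^{4}}{\alpha B^{2}n\rho^{2}}\le\frac{384R^{4}}{\alpha B^{2}}.
\]
For large $B$, the event $|T_{2}-\Psi(g)|\ge2^{-13}R^{2}$ thus has probability at most $\alpha/3$. By Markov's inequality, so does the event $M>n$.

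By Theorem \ref{thm:key}, the type I error is at most $2\alpha/3$. Under $H_{a}$, put $f=R\delta/\|\delta\|\in\Fsc$. If $f\notin\Theta$, then $\Delta_{d}(\delta)\ge\Delta_{d}(f)>J\tau$, and $T_{1}$ leads to rejection with probability at least $1-\alpha/3$. If $f\in\Theta$, Theorem \ref{thm:key} with $b=\|\delta\|/R$ shows that $T_{2}$ leads to rejection with probability at least $1-2\alpha/3$.
\end{proof}

The lower bounds rely on two lemmas. When $P$ has no atoms, there is an infinite orthonormal sequence $\zeta_{1},\zeta_{2},\ldots$ of mean-zero functions with values in $\{-1,1\}$. This sequence converges weakly to zero, so $\|\Pi_{d}\zeta_{j}\|\rightarrow0$ for every $d$. Let $Q_{0}$ be the joint law of the two samples when all covariates have distribution $P$ and all responses are independent random signs.

\begin{lemma}\label{lem:hide}
Suppose that $P$ has no atoms. Let $|a_{i}|\le1$, and let $b_{1},\ldots,b_{N}$ be orthonormal with values in $\{-1,1\}$. Let $0\le s\le\min(\epsilon/3,1/4)$ and $0\le t\le1/2$, and suppose that $\Fsc$ contains $\delta_{i}=sa_{i}+tb_{i}$ for $i=1,\ldots,N$. Let $Q_{i}$ be obtained from $Q_{0}$ by changing the conditional mean of the responses in $\Dsc^{(1)}$ to $tb_{i}$.
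\begin{enumerate}[(i)]
\item A test that succeeds at a radius $R\le\min_{i}\|\delta_{i}\|$ for $\mhat=0$ rejects with probability at most $\alpha$ under $Q_{0}$, and with probability at least $1-\alpha$ under each of $Q_{1},\ldots,Q_{N}$.
\item If $N\ge e^{nt^{2}}$, then $\Rsc(\Fsc)\ge\min_{i}\|\delta_{i}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law $Q_{0}$ satisfies $H_{0}$ and Assumptions \ref{assu1} and \ref{assu2}. Fix $i$. For each $j$, take responses in $\{-1,1\}$, let $X^{(2)}$ have density $1-\zeta_{j}/2$ with respect to $P$, and let
\[
m^{(2)}=-sa_{i}(1+2\zeta_{j}),\qquad m^{(1)}=m^{(2)}+\delta_{i}=tb_{i}-2sa_{i}\zeta_{j}.
\]
Both functions are bounded by one, and $\|m^{(2)}\|\le3s\le\epsilon$. The test therefore has power at least $1-\alpha$ at this law. Relative to $Q_{0}$, one observation from the first sample has density $1+ytb_{i}-2ysa_{i}\zeta_{j}$. Since $\zeta_{j}^{2}=1$, one observation from the second sample has density
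\[
(1-\zeta_{j}/2)\{1-ysa_{i}(1+2\zeta_{j})\}=1-\zeta_{j}(1+3ysa_{i})/2.
\]
As $j\rightarrow\infty$, these densities remain bounded and converge weakly to $1+ytb_{i}$ and $1$. Products of functions of single observations span a dense subspace of $L^{2}(Q_{0})$. Hence the joint density converges weakly in $L^{2}(Q_{0})$ to $dQ_{i}/dQ_{0}$. The power thus converges to the rejection probability under $Q_{i}$, which proves (i).

For (ii), the inner product of $dQ_{i}/dQ_{0}$ and $dQ_{i'}/dQ_{0}$ in $L^{2}(Q_{0})$ is $(1+t^{2}\langle b_{i},b_{i'}\rangle)^{n}$. The $\chi^{2}$ divergence of $N^{-1}\sum_{i=1}^{N}Q_{i}$ from $Q_{0}$ is therefore $\{(1+t^{2})^{n}-1\}/N<1$. Their total variation distance is then below $1/2\le1-2\alpha$, so no test as in (i) exists.
\end{proof}

\begin{lemma}\label{lem:class}
Suppose that $\lambda_{d}>0$ and that (\ref{eq:deloc}) holds for this $d$. There is a constant $C_{L}$, depending only on $L$, with the following property. Let $t\ge\max(\rho,\epsilon)$ and $N\ge2$, let $b_{1},\ldots,b_{N}$ be orthonormal, and assume that
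\begin{equation}\label{eq:cond}
d\ge C_{L}\frac{t^{2}}{\rho^{2}}\log N,\qquad \frac{n\rho^{2}\epsilon^{2}\lambda_{d}}{\kappa}\ge C_{L}t^{2},\qquad \max_{i}\|\Pi_{d}b_{i}\|\le\frac{\epsilon\rho}{C_{L}t^{2}}.
\end{equation}
Then there are functions $a_{i}$ with $|a_{i}|\le1$ such that $\Fsc=\{\sum_{i}u_{i}(\epsilon a_{i}/3+tb_{i}):|u|_{1}\le1\}$ satisfies Assumption \ref{assu3}.
\end{lemma}

\begin{proof}
Put $\beta=e^{-L/2}/4$ and $q=\lceil\{60t/(\beta\rho)\}^{2}\rceil$. Let $G_{1},\ldots,G_{N}$ be independent standard Gaussian elements of the span of $\phi_{1},\ldots,\phi_{d}$. Set $a_{i}=\sin(G_{i}/\sqrt{d})$ and $Au=\sum_{i}u_{i}a_{i}$.

Fix $u$ with $|u|_{2}=1$. The map $(G_{1},\ldots,G_{N})\mapsto Au$ is $d^{-1/2}$-Lipschitz. The $a_{i}$ are independent and centered, so $\E\|Au\|^{2}\le1$ and $\E\|\Pi_{d}Au\|^{2}=\E\|\Pi_{d}a_{1}\|^{2}$. Since $G_{1}(x)/\sqrt{d}\sim\Nsc\{0,v_{d}(x)\}$ and $\E\|G_{1}\|^{2}=d$, we have
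\[
(\E\|\Pi_{d}a_{1}\|^{2})^{1/2}\ge d^{-1/2}\E\langle a_{1},G_{1}\rangle=\int v_{d}e^{-v_{d}/2}\,dP\ge e^{-L/2}=4\beta.
\]
The last inequality is Jensen's inequality for the probability measure $v_{d}\,dP$. For large $C_{L}$, the variance of $\|\Pi_{d}Au\|$ is at most $1/d\le\beta^{2}$, so $\E\|\Pi_{d}Au\|\ge3\beta$. By Gaussian concentration, with probability at least $1-2e^{-d\beta^{2}/2}$,
\begin{equation}\label{eq:point}
\|Au\|\le2\qquad\text{and}\qquad\|\Pi_{d}Au\|\ge2\beta.
\end{equation}

Take a $(\beta/4)$-net of the unit sphere of every coordinate subspace of dimension $\min(q,N)$, with at most $N^{q}(1+8/\beta)^{q}$ points in total. By the first condition in (\ref{eq:cond}) and a union bound, some realization satisfies (\ref{eq:point}) at all of these points. Fix it. On each such subspace, $A$ has norm at most $2/(1-\beta/4)\le4$, and hence $\|\Pi_{d}Au\|\ge\beta|u|_{2}$.

Now let $|u|_{1}\le1$. Split $u$ into blocks $u^{(0)},u^{(1)},\ldots$ of $q$ coordinates, in decreasing order of magnitude. For $j\ge1$ we have $|u^{(j)}|_{2}\le|u^{(j-1)}|_{1}/\sqrt{q}$, so $\sum_{j\ge1}|u^{(j)}|_{2}\le q^{-1/2}$. It follows that
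\[
\|Au\|\le4|u|_{2}+4q^{-1/2},\qquad\|\Pi_{d}Au\|\ge\beta|u|_{2}-5q^{-1/2}.
\]
Suppose that $f=\epsilon Au/3+t\sum_{i}u_{i}b_{i}$ has norm at least $\rho$. The first bound gives $\rho\le3t(|u|_{2}+q^{-1/2})$, so $|u|_{2}\ge\rho/(6t)$. The second bound then gives $\|\Pi_{d}Au\|\ge\beta\rho/(12t)$. For large $C_{L}$, the last two conditions in (\ref{eq:cond}) yield
\[
\|\Pi_{d}f\|\ge\frac{\beta\epsilon\rho}{36t}-\frac{\epsilon\rho}{C_{L}t}\ge\frac{\beta\epsilon\rho}{72t},\qquad
\Delta(f)\ge\lambda_{d}\|\Pi_{d}f\|^{2}\ge\frac{C_{L}\beta^{2}}{72^{2}}\tau\ge\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\Gamma^{2}=\rho^{2}+\epsilon^{2}+\Lambda$. It suffices to give a class for each of the three terms.

The ball of radius $\rho/2$ satisfies Assumption \ref{assu3}. Lemma \ref{lem:hide}(ii), with $s=0$, $t=\min(\rho,1)/2$, $b_{i}=\zeta_{i}$ and $N$ large, shows that its minimax radius is at least $\min(\rho,1)/2$.

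Let $a=\sign(\phi_{1})$. By H\"older's inequality and (\ref{eq:deloc}), $\langle a,\phi_{1}\rangle\ge L^{-1/2}$. Since $n\rho^{2}\lambda_{1}\ge L\kappa$, the line spanned by $a$ satisfies Assumption \ref{assu3}. Lemma \ref{lem:hide}(ii), with $N=1$ and $t=0$, shows that its minimax radius is at least $\min(\epsilon/3,1/4)$.

For the third term, let $t=c_{0}\min(\sqrt{\Lambda},1)$, where $c_{0}\le1/2$ is a small constant depending on $L$. If $t\le\max(\rho,\epsilon)$, one of the two classes above has minimax radius at least $t/4$. Otherwise, let $d$ be the smallest integer with $\rho\sqrt{d/n}\ge\Lambda/2$. Then $d\ge1$, and $\Gamma_{d-1}\ge\Gamma$ implies
\[
\frac{n\rho^{2}\epsilon^{2}\lambda_{d}}{\kappa}\ge\frac{\Lambda}{2}\ge\frac{t^{2}}{2c_{0}^{2}}.
\]
In particular, $\lambda_{d}>0$ and $\epsilon>0$. Take $N=\lceil e^{nt^{2}}\rceil$. Since $nt^{2}\ge n\rho^{2}\ge1$, we have $N\ge2$ and $\log N\le2nt^{2}$. Therefore
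\[
\frac{t^{2}}{\rho^{2}}\log N\le\frac{2c_{0}^{4}n\Lambda^{2}}{\rho^{2}}\le8c_{0}^{4}d.
\]
The first two conditions in (\ref{eq:cond}) hold when $c_{0}$ is small. The third holds when the $b_{i}$ are taken far enough along the sequence $\zeta_{j}$. By Lemma \ref{lem:hide}(ii) with $s=\epsilon/3$, the class of Lemma \ref{lem:class} has $\Rsc(\Fsc)\ge t-\epsilon/3\ge2t/3$. The final assertion of the theorem follows from Theorem \ref{thm:upper} and $\Rsc(\Fsc)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Take $d=0$ in (\ref{eq:JR}). By (\ref{eq:hom}), every $\delta\in\Fsc$ with $\|\delta\|\ge R$ has $\Delta(\delta)\ge B^{2}J\tau>J\tau$. The analysis of $T_{1}$ in the proof of Theorem \ref{thm:upper} does not use Assumption \ref{assu3}(b). It shows that $T_{1}$ alone succeeds at radius $R$.

For the lower bound, the first two classes in the preceding proof account for $\rho$ and $\epsilon$. Let $t=(12\sqrt{L})^{-1}\min\{(n\rho^{2}\epsilon^{2}\lambda_{1}/\kappa)^{1/2},1\}$. We may assume that $t>\epsilon$. Put $s=\epsilon/3$, $a=\sign(\phi_{1})$ and $N=\lceil e^{nt^{2}}\rceil$. Choose the $b_{i}$ among the $\zeta_{j}$ so that $t|\langle b_{i},\phi_{1}\rangle|\le s/(2\sqrt{L})$, and let
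\[
\Fsc_{+}=\Big\{\sum_{i}u_{i}(sa+tb_{i}):u_{i}\ge0,\ |u|_{1}\le1\Big\}.
\]
A member $f$ of this class has $\|f\|\le2t|u|_{1}$ and $\langle f,\phi_{1}\rangle\ge s|u|_{1}/(2\sqrt{L})$. If $\|f\|\ge\rho$, then
\[
\Delta(f)\ge\lambda_{1}\langle f,\phi_{1}\rangle^{2}\ge\frac{\lambda_{1}\epsilon^{2}\rho^{2}}{144Lt^{2}}\ge\tau.
\]
Thus the convex class $\Fsc_{+}$ and the symmetric class $\Fsc_{+}\cup(-\Fsc_{+})$ are star-shaped and satisfy Assumption \ref{assu3}(a). By Lemma \ref{lem:hide}(ii), each has minimax radius at least $2t/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
The eigenfunctions are the constant function, with eigenvalue one, and the coordinate functions $\sqrt{3}x(j)$, with eigenvalue $1/(3p)$. Hence $\kappa\le2$, and (\ref{eq:deloc}) holds with $L=9/5$. Take $d=p+1$ and $t=1/2$. Let the $b_{i}$ be the functions $\prod_{j\in S}\sign\{x(j)\}$, where $S\subset\{1,\ldots,h\}$ and $|S|\ge2$. They are orthonormal, $\Pi_{d}b_{i}=0$, and $2\le N\le2^{h}$. The assumed bounds on $p$ imply (\ref{eq:cond}), so Lemma \ref{lem:class} provides a class. Its generators have norm at least $1/2-1/6=1/3$.

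Given labeled points of $\{-1,1\}^{h}$, multiply their coordinates by independent uniform variables on $[0,1]$ and append $p-h$ independent uniform coordinates on $[-1,1]$. Use the result as $\Dsc^{(1)}$, and simulate $\Dsc^{(2)}$ as under $Q_{0}$. The joint law is $Q_{0}$ in case (i), and one of $Q_{1},\ldots,Q_{N}$ in case (ii). Lemma \ref{lem:hide}(i) completes the proof.
\end{proof}
\end{appendices}

\end{document}
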